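# Almost Sure Mode Detectability of Set-Valued Observers under Random Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued observer for a hidden mode linear system may discard a mode only when the data prove it false. We determine when, and how quickly, this happens under random noise. The mode is constant and the initial state is unconstrained. The noise acts in all state and output directions and consists of independent blocks with densities bounded above and below on known balls. For any attack that is fixed in advance and stays a margin below the worst-case detection level, a false mode survives to time $T$ with probability $\exp(-\Theta(\Sigma_T))$, where $\Sigma_T$ is an explicit sum of powers of local attack amplitudes. A test on a window of fixed length attains this law. We also obtain a necessary and sufficient condition for almost sure elimination under any fixed attack. If the true and false modes are jointly strongly detectable, there are two sharp thresholds. An infinite $\ell^p$ norm of a fixed attack, on the channels outside the false mode, guarantees almost sure elimination exactly when $p\ge p^*$, and $p^*$ can be quadratic in the state dimension. An attacker who learns the noise with a delay can sustain a persistent attack without ever exposing the false mode exactly when the delay is below a critical value.

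## I. Introduction

The operator of a cyber-physical system rarely knows which sensors and actuators have been compromised. One response is to treat every possible set of attacked channels as a hidden mode, run a set-valued observer for each mode, and discard a mode once no admissible noise can reconcile it with the data. Khajenejad and Yong [1] designed such an observer. Its output is a union over the surviving modes, so its accuracy depends on whether the false modes are discarded.

Theorem 4(ii) of [1] asserts that they are, provided that the modes have distinct output transformations and the attack has unlimited energy. This cannot hold for every noise sequence. Take a scalar plant with three identical sensors, let the noise be zero, and add to one sensor a constant smaller than the noise bound. Every mode explains these data forever. Random noise, however, occasionally approaches its bound and leaves no room for the attack. We ask which attacks are exposed in this way, and how long it takes.

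*Literature review.* Estimation and identification under sparse attacks are well understood without noise [2], [3]. With bounded noise, mode detectability and model invalidation have mainly been studied in the worst case over the noise [1], [4], [5]. Such guarantees cannot cover small attacks.

The closest probabilistic results concern set-membership parameter estimation [6]–[9]. There the regressors or states are measured exactly, so one noise sample near the boundary can exclude a parameter. In particular, Xu and Li [8] use the probability $\varepsilon^{(n+1)}{}^{/2}$ of a spherical cap to bound convergence rates. Here the hidden state and the unknown inputs can absorb a discrepancy, and elimination may rest on a continuum of certificates of unbounded length.

Our summability criterion is in the tradition of Kakutani [10] and Shepp [11] on product measures and their translates. The tools we borrow are parity relations [12], cap counting as in convex geometry [13], and the Lovász local lemma. Attacks that use real-time information to stay below a given detector's threshold are known [14]. We determine how recent that information must be to defeat all observers with hard guarantees.

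*Contributions.* Under the model of Section II, we prove the following.

1. For attacks fixed in advance and a margin below the worst-case level, the logarithm of the survival probability is determined up to constants, uniformly in the attack and the horizon. A fixed window is as good, in this sense, as unlimited memory (Theorem 1).
2. For all attacks fixed in advance, we characterize almost sure elimination (Theorem 2).
3. Under joint strong detectability, we find the exact exponent $p^*$ that replaces the exponent 2 of the energy condition (Theorem 3).
4. Under the same assumption, we find the exact information delay at which an adaptive attacker loses the ability to hide a persistent attack (Theorem 4). For long delays the critical exponent is again $p^*$. For intermediate delays we prove only that it is finite.

*Notation.* $|\cdot|$ is the Euclidean norm or the cardinality, and intervals consist of integers. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the plant, the modes and the density bounds, but not on the attack signal or the horizon. The symbol $\asymp$ means equality up to such constants.

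## II. Problem Statement

Consider, for $k\ge0$, the system

$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+G^qd_k+w_k,\\
y_k&=Cx_k+Du_k+H^qd_k+v_k,
\end{aligned}\tag{1}
$$

with state $x_k\in\mathbb R^n$, output $y_k\in\mathbb R^l$ and known input $u_k$. A mode $q$ in the finite set $\mathbb Q$ is a set of $\rho$ attacked channels, and $\Gamma^q=\begin{bmatrix}G^q\\H^q\end{bmatrix}$ has one column for each of them. The true mode $q^*$ is constant. The observer has no prior information on $x_0$ or on the attack $d_k\in\mathbb R^\rho$.

**Assumption 1.** $(w_k,v_k)=E\omega(k)$, where $E\in\mathbb R^{(n+l)\times m}$ has full row rank. The vector $\omega(k)$ consists of $b$ blocks $\omega_j$, $j=(k,i)$, whose dimensions $m_j$ depend only on $i$. The blocks are independent. Each lies in its Euclidean unit ball and has a density there between two fixed positive constants.

The noise sets of [1] correspond to $b=2$ and $E=\operatorname{diag}(\eta_wI_n,\eta_vI_l)$. We call this the *two-ball model*. Componentwise bounds correspond to $m_j=1$.

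A mode is *compatible* on an interval $I$ if some states, unknown inputs and noise blocks in their unit balls satisfy (1), with the observed $u_k,y_k$, for all $k\in I$. An observer is *sound* if by time $T$ it has discarded only modes that are incompatible on $[0,T]$. Any observer that retains the true mode for all admissible signals is sound.

Fix a false mode $q\ne q^*$, and let $\tau$ be the first $T$ such that $q$ is incompatible on $[0,T]$. This is the earliest time at which a sound observer can eliminate $q$.

**Problem 1.** For system (1) under Assumption 1,

1. determine the order of $\log\mathbb P(\tau>T)$, and attain it with fixed memory;
2. characterize the attacks for which $\tau<\infty$ almost surely;
3. determine how the answer changes when the attacker observes the noise.

## III. Proposed Observer Design

### A. Overview of the Windowed Observer

We retain the multiple-model architecture of [1] and replace its elimination rule. Set

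$$N=(n+1)(m+b).$$

**Algorithm 1.** Start with all modes. At each time $k$:

1. Remove every mode that is incompatible on $[\max\{0,k-N+1\},k]$.
2. Output the remaining modes and the union of their mode-matched state and input sets.

Step 1 is a second-order cone feasibility problem of bounded size for each mode, and it is sound. The sets in Step 2 may be computed as in [1], under the assumptions made there. They play no role in our analysis. We write $\tau_{N'}$ for the time at which $q$ is removed when the window length is $N'$. Thus $\tau\le\tau_{N'}$.

### B. Mode Elimination via Parity Checks

**Definition 1 (Checks).** Let $\psi_k=(\pi_k,h_k)\in\mathbb R^{n+l}$, $k\in\mathbb Z$, be finitely supported and satisfy

$$\pi_{k-1}=A^\top\pi_k+C^\top h_k,\qquad \Gamma^{q\top}\psi_k=0\qquad\text{for all }k.\tag{2}$$

The sequence $g(k)=E^\top\psi_k$ is a *check*. For a finite set $S$ of block indices, $\mathcal H_S$ is the space of checks supported in $S$. We identify an interval with the set of all its blocks.

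Since $E^\top$ is injective, $g(k)$ determines $\psi_k$. Translates of checks are checks. We split $g$ into blocks $g_j$ in the same way as $\omega$, and define

$$
\|g\|=\sum_j|g_j|,\qquad \phi_j(g)=|g_j|-\langle g_j,\omega_j\rangle,\qquad \Phi(g)=\sum_j\phi_j(g),
$$

$$s(g)=\sum_k\langle\psi_k,\Gamma^{q^*}d_k\rangle .$$

Thus $\Phi(g)$ is the room that the noise leaves in the check, and $s(g)$ is the contribution of the attack. We write $\Phi_I$ for the part of $\Phi$ that comes from times in $I$. The function $\Phi$ is subadditive on all finitely supported block sequences, and $0\le\Phi(g)\le2\|g\|$. With $\delta_t=\min_i(1-|\omega_{(t,i)}|)$, we have

$$\Phi_{\{t\}}(g)\ge\delta_t\|g(t)\|.\tag{3}$$

**Proposition 1.** Mode $q$ is compatible on $I$ if and only if $s(g)\le\Phi(g)$ for all $g\in\mathcal H_I$.

*Proof.* Compatibility says that $z=\big((-Bu_k,\,y_k-Du_k)\big)_{k\in I}$ lies in the sum of the compact convex noise set and the subspace

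$$\mathcal L=\big\{\big((Ax'_k-x'_{k+1},\,Cx'_k)+\Gamma^qd'_k\big)_{k\in I}\big\}.$$

The space $\mathcal L^\perp$ consists of the solutions of (2) supported in $I$. By separation, compatibility is equivalent to $\langle\psi,z\rangle\le\|g\|$ for all these solutions. Substituting the true trajectory gives $\langle\psi,z\rangle=\langle g,\omega\rangle+s(g)$. ∎

### C. Decomposition of Checks and Their Exponents

A long check can be ended at any time, at a cost controlled by its size at that time.

**Lemma 1.** There is a constant $K_0$ with the following property. For every interval $I$, every $g\in\mathcal H_I$ and every $t$, some $g^{\le t}\in\mathcal H_I$ agrees with $g$ up to time $t$ and vanishes after time $t+n$. Its part after time $t$, called its *tail*, has norm at most $K_0\|g(t)\|$.

*Proof.* Only $t\in I$ needs attention. Let $\mathcal P_0=\{0\}$ and

$$\mathcal P_{i+1}=\{A^\top\pi+C^\top h:\ \pi\in\mathcal P_i,\ \Gamma^{q\top}(\pi,h)=0\}.$$

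These subspaces increase with $i$ and are constant from $i=n$ on. By (2), $\pi_t\in\mathcal P_i$ for $i=\min\{n,\max I-t\}$. So there are $\psi'_{t+1},\dots,\psi'_{t+i}$ that continue (2) from $\pi_t$ and end with $\pi'_{t+i}=0$. For each $i$, choose them by a fixed linear map of $\pi_t$. The bound follows from $|\pi_t|\le K\|g(t)\|$. ∎

In particular, if $g(t)=0$, then the parts of $g$ before and after $t$ are checks. Moreover,

$$g=\sum_{t\in I}\big(g^{\le t}-g^{\le t-1}\big),\tag{4}$$

where term $t$ lies in $\mathcal H_{[t,t+n]\cap I}$ and has norm at most $K(\|g(t)\|+\|g(t-1)\|)$.

**Definition 2 (Exponents).** The *exponent* of a finite set $S$ of blocks is

$$\kappa(S)=\frac12\Big(1+\sum_{j\in S}(m_j+1)-\dim\mathcal H_S\Big).\tag{5}$$

A nonempty set $S$ is *short* if it lies within $N$ consecutive times.

Adding block $j$ to $S$ increases $\dim\mathcal H_S$ by at most $m_j$, so it increases $\kappa(S)$ by at least $1/2$. Hence $\kappa(S)\ge(|S|+1)/2$. Up to translation there are finitely many short sets.

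**Lemma 2.** For every interval $I$, the space $\mathcal H_I$ has a basis $g^1,\dots,g^r$ with $\|g^i\|=1$ and $g^i\in\mathcal H_{S_i}$, where $S_i\subseteq I$ is short and $\kappa(S_i)\le(N+1)/2$. The $i$th coordinate functional vanishes on every $\mathcal H_S$ with $S\subseteq I$ and $\kappa(S)<\kappa(S_i)$.

*Proof.* Let $V(\kappa)$ be the span of the $\mathcal H_S$ with $S\subseteq I$ and $\kappa(S)\le\kappa$. By (4) and (5), $V((N+1)/2)=\mathcal H_I$.

If $\kappa(S)\le(N+1)/2$, then $|S|\le N$. Split $S$ at the times where it has no block. The pieces are short, have no larger exponents, and their check spaces span $\mathcal H_S$. So short sets suffice to span $V(\kappa)$ for $\kappa\le(N+1)/2$. Now build a basis greedily, taking the short sets in order of increasing exponent. ∎

## IV. Mode Detectability

**Definition 3.** System (1) is *almost surely mode detectable* under a given attack if $\mathbb P(\tau<\infty)=1$ for every false mode.

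As $\mathbb Q$ is finite, it suffices to study one false mode. Assumption 1 is in force throughout. The proofs for this section are in the Appendix.

### A. Survival Law

Let the attack be deterministic. Its amplitude on a set $S$ is

$$\varepsilon_S=\max\{s(g):g\in\mathcal H_S,\ \|g\|\le1\}.$$

Define

$$
\alpha_T=\varepsilon_{[0,T]},\qquad
\Sigma_T=\sum_{S\subseteq[0,T]\text{ short}}\min\{1,\varepsilon_S\}^{\kappa(S)},\tag{6}
$$

and let $\alpha$ and $\Sigma$ be their increasing limits.

The number $\alpha$ describes the worst case. If $\alpha>2$, then $q$ is eliminated for every noise sequence, because $\Phi(g)\le2\|g\|$. If $\alpha\le2$, the Hahn–Banach theorem gives $s(g)=\langle g,a\rangle$ with all $|a_j|\le2$, and the noise $\omega=-a/2$ keeps $q$ compatible forever.

The next two lemmas explain the exponents in (6).

**Lemma 3.** For every short $S$ and every attack,

$$\mathbb P\big(\Phi(g)<s(g)\text{ for some }g\in\mathcal H_S\big)\ge c\min\{1,\varepsilon_S\}^{\kappa(S)}.$$

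**Lemma 4.** Let $W$ be a finite set of blocks and $\kappa\ge1$. Let $\ell\ne0$ be a linear functional on $\mathcal H_W$ that vanishes on every $\mathcal H_S$ with $S\subseteq W$ and $\kappa(S)<\kappa$. Put $Z=\inf\{\Phi(g):g\in\mathcal H_W,\ |\ell(g)|=1\}$. Then for all $U\subseteq W$, $\varepsilon>0$ and $0<\delta\le1$,

$$\mathbb P\big(Z<\varepsilon,\ |\omega_j|\ge1-\delta\ \ \forall j\in U\big)\le K\varepsilon^\kappa\delta^{(|U|-2\kappa)/4}.$$

Here $K$ may depend on $W$ and $\ell$. Only independence and the upper density bound are needed.

**Theorem 1 (Survival Law).** For every deterministic attack and every $T$,

$$\mathbb P(\tau>T)\le\mathbb P(\tau_N>T)\le e^{-c\Sigma_T}.$$

For every $\bar\alpha\in[0,2)$ there is a constant $K_{\bar\alpha}$ such that, whenever $\alpha_T\le\bar\alpha$,

$$\mathbb P(\tau>T)\ge e^{-K_{\bar\alpha}\Sigma_T}.$$

Thus, for attacks with $\alpha_T\le\bar\alpha$, no sound observer improves the logarithm of the survival probability under Algorithm 1 by more than a constant factor.

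For instance, let the attack be $\varepsilon$ times a fixed periodic signal that is seen by some check. Summing over $T$ gives $\mathbb E\tau\asymp\mathbb E\tau_N\asymp\varepsilon^{-\kappa}$ as $\varepsilon\to0$. Here $\kappa$ is the least exponent of a short set with $\varepsilon_S\ne0$, and the constants also depend on the periodic signal.

**Theorem 2 (Necessary and Sufficient Condition).** For every deterministic attack,

$$\mathbb P(\tau<\infty)=1\quad\Longleftrightarrow\quad\Sigma=\infty\ \text{ or }\ \alpha\ge2.$$

Hence (1) is almost surely mode detectable exactly when this condition holds for every false mode.

### B. Critical Exponent

Let $d^\circ_k\in\mathbb R^{\rho^\circ}$ be the attack on the channels in $q^*\setminus q$, and let $\Gamma^\circ=\begin{bmatrix}G^\circ\\H^\circ\end{bmatrix}$ collect their columns. Checks annihilate the other channels, so

$$s(g)=\sum_k\langle f_k(g),d_k^\circ\rangle,\qquad f_k(g)=\Gamma^{\circ\top}\psi_k.$$

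Write $\hat f_g(z)=\sum_kf_k(g)z^k$. We now impose strong detectability [15] with the channels of both modes treated as unknown inputs.

**Assumption 2 (Joint Strong Detectability).** The matrix

$$P(z)=\begin{bmatrix}A-zI&G^q&G^\circ\\C&H^q&H^\circ\end{bmatrix}$$

has full column rank for all $|z|\ge1$.

Let $\chi(z)=\sum_i\chi_iz^i$ be the monic greatest common divisor of the maximal minors of $P$. It has degree at most $n$. Its roots are the invariant zeros, and they lie in $|z|<1$.

**Lemma 5.** Under Assumption 2, for each coordinate vector $e_i\in\mathbb R^{\rho^\circ}$ there is a check supported in $[0,\infty)$ with $\hat f_g(z)=\chi(z)e_i$. The values of $s$ on the translates of these checks by $k$ are the coordinates of

$$\sum_i\chi_i\,d^\circ_{k+i}.\tag{7}$$

Define $p^*$ as the least $\kappa$ such that, for every $|z|=1$, the vectors

$$\{\hat f_g(z):\ g\in\mathcal H_S,\ S\text{ short},\ \kappa(S)\le\kappa\}$$

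span $\mathbb C^{\rho^\circ}$. By Lemmas 2 and 5, $1\le p^*\le(N+1)/2$.

**Theorem 3 (Critical Exponent).** Let Assumption 2 hold and let $p>0$.

1. If $p\ge p^*$, every deterministic attack with $\sum_k|d_k^\circ|^p=\infty$ gives $\tau_N<\infty$ almost surely.
2. If $p<p^*$, there are bounded deterministic attacks with $\sum_k|d_k^\circ|^p=\infty$ for which $\mathbb P(\tau=\infty)$ is arbitrarily close to 1.

Unlimited energy in $d^\circ$ is therefore sufficient exactly when $p^*\le2$. The exponent can be much larger.

**Corollary 1.** Consider the two-ball model with sensor attacks only, so that $G^q=0$ and $H^q$ consists of columns of the identity. Suppose that some sensor belongs to neither $q$ nor $q^*$. For all $(A,C)$ outside a proper algebraic set, Assumption 2 holds and

$$
\Big(\Big\lfloor\frac n{l-\rho}\Big\rfloor+1\Big)\frac{n+\rho+2}2\ \le\ p^*\ \le\ \Big(\Big\lceil\frac n{l-\rho}\Big\rceil+1\Big)\frac{n+\rho+2}2 .
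$$

### C. Critical Delay

Let $\mathcal F_k$ be generated by the noise up to time $k$, together with $x_0$ and any private randomness of the attacker. The latter two are jointly independent of the noise. An attack has *delay* $\theta\in\{0,1,\dots\}$ if each $d_k$ is $\mathcal F_{k-\theta}$-measurable. For example, when $u$ is generated causally, an attacker who knows the current state and all past noise has delay 1.

Define the increasing subspaces

$$\mathcal V_\theta=\{f_0(g):\ g\text{ a check supported in }[1-\theta,\infty),\ f_k(g)=0\ \ \forall k>0\},$$

and let $\theta^*$ be the least $\theta$ with $\mathcal V_\theta=\mathbb R^{\rho^\circ}$.

**Theorem 4 (Critical Delay).** Under Assumption 2, $1\le\theta^*\le1+\deg\chi$, and the following hold.

1. If $\theta<\theta^*$, there is a bounded attack with delay $\theta$ such that $\tau=\infty$ for every noise realization, while $\liminf_{T\to\infty}\frac1T\sum_{k<T}|d_k^\circ|>0$ almost surely.
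2. If $\theta\ge\theta^*$, there are finite $p$ and $N'$ such that, for every attack with delay $\theta$, $\tau_{N'}<\infty$ almost surely on the event $\{\sum_k|d_k^\circ|^p=\infty\}$.
3. If $\theta\ge N$, statement 2 holds with $N'=N$ and $p=p^*$, and with no smaller $p$.

In particular, if $P$ has no invariant zeros, then $\theta^*=1$. In that case, knowledge of the state and of all past noise does not let an attacker keep the false mode alive under a persistent attack.

## V. Illustrative Example

Let $x_{k+1}=\frac12x_k+w_k$ be measured by two identical sensors, in the two-ball model with unit radii. Sensor 2 is attacked, while the false mode blames sensor 1.

The checks are generated by the translates of the parity relation $y^2_{k+1}-\frac12y^2_k$. This relation involves the blocks $v_k,w_k,v_{k+1}$, so its exponent is $(1+3+2+3-1)/2=4$. Any set that carries a nonzero check has a process block and $M\ge2$ measurement blocks, and its check space has dimension at most $M-1$. So no smaller exponent occurs. Since $z-\frac12$ has no root on the unit circle, $p^*=4$.

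For small $\eta$, the attack $d_k=\eta(k+1)^{-1/3}$ has unlimited energy, yet the false mode survives forever with probability close to 1. The attack $\eta(k+1)^{-1/4}$ eliminates it almost surely.

Here $\theta^*=2$. An attacker with delay 1 can use $d_{k+1}=\frac12d_k+(1-|w_k|)$. Sensor 2 then reports a fictitious state that is driven by admissible noise.

Adding a third identical sensor gives the static check $y_k^2-y_k^3$, and then $p^*=2$ and $\theta^*=1$. By contrast, for a generic fourth-order plant with three sensors and $\rho=1$, Corollary 1 gives $p^*=21/2$.

## VI. Conclusion

Under Assumption 1, mode elimination below the worst-case level is governed by finitely many types of local checks and their exponents. This yields a two-sided survival law, an exact condition for almost sure mode detectability and, under joint strong detectability, sharp thresholds in the size of the attack and in the attacker's delay. The results require tight noise bounds and use no prior bound on the initial state. The best exponent for delays $\theta^*\le\theta<N$ remains open.

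## Appendix: Proofs

For a unit vector $e$, the cap $\{\langle e,\omega_j\rangle\ge1-x\}$ of the unit ball lies within distance $\sqrt{2x}$ of $e$. Polar coordinates give

$$\mathbb P(\langle e,\omega_j\rangle\ge1-x)\ge c\,x^{(m_j+1)/2}\qquad(0<x\le1),\tag{8}$$

$$\mathbb P(\langle e,\omega_j\rangle\ge1-x,\ |\omega_j|\ge1-\delta)\le Kx^{(m_j-1)/2}\min\{x,\delta\}\qquad(x>0,\ 0<\delta\le1).\tag{9}$$

### Proof of Lemma 3

We use induction on $|S|$. There is nothing to prove if $\varepsilon_S=0$. Scaling $s$ down shrinks the event, so assume $\varepsilon:=\varepsilon_S\in(0,1]$. Let $\mathcal H^-=\sum_{S'\subsetneq S}\mathcal H_{S'}$.

If $\mathcal H^-=\mathcal H_S$, then $\varepsilon_{S'}\ge c\varepsilon$ for some $S'\subsetneq S$. Since $\kappa(S')<\kappa(S)$, the induction hypothesis gives the result.

Otherwise, fix a basis of $\mathcal H_S$ whose vectors all lie outside $\mathcal H^-$. Up to sign, one of them, $g^0$, satisfies $s(g^0)\ge2c_1\varepsilon$. All its blocks in $S$ are nonzero.

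Consider the direction map $g\mapsto(g_j/|g_j|)_{j\in S}$ on $\mathcal H_S$ near $g^0$. The kernel of its differential at $g^0$ consists of the checks with $g_j=\mu_jg^0_j$ for some scalars $\mu_j$. These scalars must all be equal, since otherwise

$$(\mu_{\max}-\mu_{\min})g^0=(g-\mu_{\min}g^0)+(\mu_{\max}g^0-g)$$

would put $g^0$ in $\mathcal H^-$. So the kernel is $\mathbb Rg^0$. With $r=\dim\mathcal H_S$, the map is therefore bi-Lipschitz on a small $(r-1)$-dimensional disc centred at $g^0$ and transverse to $g^0$. We can choose the disc, independently of $s$, so that $s\ge c_1\varepsilon$ on it.

For $g$ in the disc, consider the event

$$\langle g_j/|g_j|,\omega_j\rangle\ge1-c_2\varepsilon\quad\text{for all }j\in S.$$

For small $c_2$, it implies $\Phi(g)\le c_2\varepsilon\|g\|<s(g)$. By (8), its probability is at least $c\varepsilon^{\sum_{j\in S}(m_j+1)/2}$. Points of the disc that are $K\sqrt\varepsilon$ apart give disjoint events, and we can choose at least $c\varepsilon^{-(r-1)/2}$ such points. The probabilities add up to at least $c\varepsilon^{\kappa(S)}$. ∎

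### Proof of Lemma 4

Let $\mathcal U$ be the event that $|\omega_j|\ge1-\delta$ for all $j\in U$. Since $\mathbb P(\mathcal U)\le K\delta^{|U|}$, we may assume $\varepsilon\le1$.

If $Z<\varepsilon$, some $g\in\mathcal H_W$ has $\Phi(g)\le1$ and $|\ell(g)|=1/\varepsilon$. Its *profile* is $\lambda=(\lambda_j)$, where $\lambda_j$ is the least power of two that is at least $\max\{1,|g_j|\}$. Number the blocks so that $\lambda_1\ge\lambda_2\ge\cdots$. There are finitely many numberings, so we may fix one.

*Step 1: Volumes.* Let $J_i=\{1,\dots,i\}$, let $V_i$ be a complement of $\mathcal H_{J_{i-1}}$ in $\mathcal H_{J_i}$, and set

$$r_i=\dim V_i\le m_i,\qquad\beta_i=\frac{m_i+1-r_i}2\ge\frac12 .$$

Then $\kappa(J_i)=\frac12+\beta_1+\dots+\beta_i$. Write $g=\sum_ig^{(i)}$ with $g^{(i)}\in V_i$. Only the terms with $i'\ge i$ contribute to block $i$, and taking block $i$ is injective on $V_i$.

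For $\mu_1\ge\mu_2\ge\dots>0$, let $\mathcal K(\mu)=\{g\in\mathcal H_W:|g_i|\le\mu_i\ \forall i\}$. By backward substitution,

$$\{|g^{(i)}|\le c\mu_i\ \forall i\}\subseteq\mathcal K(\mu)\subseteq\{|g^{(i)}|\le K\mu_i\ \forall i\}.\tag{10}$$

Hence $\operatorname{vol}\mathcal K(\mu)\asymp\prod_i\mu_i^{r_i}$, with volume measured in $\mathcal H_W$.

Let $i_0$ be the first index with $\kappa(J_{i_0})\ge\kappa$. It exists because $\ell\ne0$, and $i_0\le2\kappa$. Since $\ell$ vanishes on $\mathcal H_{J_{i_0-1}}$, (10) gives $1/\varepsilon\le K\lambda_{i_0}$. So we need only consider profiles with

$$\lambda_i\ge c/\varepsilon\quad\text{for all }i\le i_0.\tag{11}$$

*Step 2: One such check produces many.* For a block $g_j\ne0$,

$$|g_j+v_j|\le|g_j|+\Big\langle\frac{g_j}{|g_j|},v_j\Big\rangle+\frac{|v_j|^2}{2|g_j|},\qquad\Big|\frac{g_j}{|g_j|}-\omega_j\Big|^2\le\frac{2\phi_j(g)}{|g_j|}.$$

Consequently,

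$$\phi_j(g+v)\le\Big(\sqrt{\phi_j(g)}+\frac{|v_j|}{\sqrt{2|g_j|}}\Big)^2.\tag{12}$$

Let $\mathcal E_\lambda$ be the event that $\mathcal U$ holds and some $g\in\mathcal H_W$ with profile $\lambda$ has $\Phi(g)\le1$. Define the random set

$$Y=\{g'\in\mathcal K(2\lambda):\ \phi_j(g')\le4\ \ \forall j,\ \ |g'_j|\ge\lambda_j/8\text{ whenever }\lambda_j>1\}.$$

On $\mathcal E_\lambda$, this set contains $tg+\mathcal K(\sqrt\lambda/8)$ for every $t\in[\frac12,1]$. For blocks with $\lambda_j>1$, this follows from $|tg_j|\ge\lambda_j/4$ and (12). For the others, it follows from $\phi_j(g')\le2|g'_j|$.

Values of $t$ spaced $\lambda_1^{-1/2}$ apart give disjoint translates, as the first block shows. There are at least $\sqrt{\lambda_1}/2$ such values. Therefore, on $\mathcal E_\lambda$,

$$\operatorname{vol}Y\ge c\,\lambda_1^{1/2}\prod_i\lambda_i^{r_i/2}.$$

*Step 3: First moment.* By Fubini's theorem, independence, and (9) with $x=32/\lambda_j$,

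$$\mathbb E[\mathbf 1_{\mathcal U}\operatorname{vol}Y]\le K\prod_i\lambda_i^{r_i-(m_i+1)/2}\prod_{i\in U}\min\{1,\lambda_i\delta\}.$$

Dividing by the lower bound of Step 2 gives

$$\mathbb P(\mathcal E_\lambda)\le K\lambda_1^{-1/2}\prod_i\lambda_i^{-\beta_i}\prod_{i\in U,\ i>i_0}(\lambda_i\delta)^{1/4}.$$

Sum each $\lambda_i$ over powers of two, subject to (11). The indices $i\le i_0$ contribute at most $K\varepsilon^{\kappa(J_{i_0})}\le K\varepsilon^\kappa$. Each later index contributes a convergent geometric series, because $\beta_i\ge\frac12$. At least $|U|-2\kappa$ of these series carry a factor $\delta^{1/4}$. ∎

### Proof of Theorem 1

*Upper bound.* Every short $S\subseteq[0,T]$ lies in a window that is tested by time $T$. So the event in Lemma 3 implies $\tau_N\le T$. Classify the short sets by their shape and by their first time modulo $N$. There are at most $N2^{Nb}$ classes. The sets in one class are disjoint, so their events are independent. Apply Lemma 3 to the class that contributes most to $\Sigma_T$, and use $1-x\le e^{-x}$.

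*Lower bound.* Put $\gamma=(2-\bar\alpha)/4$ and $K_1=2K_0$. Fix an integer $R>3(N+1)$ with $R\ge6K_1/\gamma^2$.

*Step 1: Cutting a check into pieces.* Let $I_\mu=[(\mu-1)R,\mu R-1]$ and $M=\lfloor(T+1)/R\rfloor$. For $0\le\mu\le M$, define the window

$$W_\mu=(I_\mu\cup I_{\mu+1}\cup I_{\mu+2})\cap[0,T].$$

Each time lies in at most three windows. Set $\Delta_\mu=\sum_{t\in I_\mu}\delta_t$ for $1\le\mu\le M$, set $\Delta_0=\Delta_{M+1}=\infty$, and let $\Lambda_\mu=\min\{\Delta_\mu,\Delta_{\mu+1}\}$. These numbers are positive almost surely.

Given $g\in\mathcal H_{[0,T]}$ and $1\le\mu\le M$, let $t_\mu$ minimize $\|g(t)\|$ over $I_\mu$. By (3),

$$\|g(t_\mu)\|\le\Phi_{I_\mu}(g)/\Delta_\mu.$$

Set $t_0=-1$ and $t_{M+1}=T$, and define $g^{[\mu]}=g^{\le t_{\mu+1}}-g^{\le t_\mu}$. Then $g=\sum_{\mu=0}^Mg^{[\mu]}$ and $g^{[\mu]}\in\mathcal H_{W_\mu}$. Each piece is the restriction of $g$ to $(t_\mu,t_{\mu+1}]$ plus the difference of two tails. The tails at $t_0$ and $t_{M+1}$ vanish. Hence

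$$\Phi(g^{[\mu]})\le\Phi_{(t_\mu,t_{\mu+1}]}(g)+K_1\Phi_{W_\mu}(g)/\Lambda_\mu.\tag{13}$$

We will construct an event on which, for all $g$ and $\mu$,

$$s(g^{[\mu]})\le\Big(1-\frac\gamma2\Big)\Phi_{(t_\mu,t_{\mu+1}]}(g)+\frac\gamma6\Phi_{W_\mu}(g).\tag{14}$$

Summing (14) over $\mu$ gives $s(g)\le\Phi(g)$, and hence $\tau>T$.

Let $\sigma_\mu$ be the part of the sum $\Sigma_T$ over short sets contained in $W_\mu$, so that $\sum_\mu\sigma_\mu\le3\Sigma_T$. Call a window *loud* if $\sigma_\mu>\sigma^*$, and *quiet* otherwise. The threshold $\sigma^*\in(0,1)$ is chosen in Step 4.

*Step 2: Loud windows.* By the Hahn–Banach theorem, $s(g)=\langle g,a\rangle$ on $\mathcal H_{[0,T]}$, with all $|a_j|\le2-4\gamma$. Let $\mathcal A$ be the event that $|\omega_j+a_j/2|\le\gamma$ for every block in a loud window. There are at most $3\Sigma_T/\sigma^*$ loud windows, each with at most $3Rb$ blocks. Thus

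$$\mathbb P(\mathcal A)\ge\exp(-K_\gamma\Sigma_T/\sigma^*).\tag{15}$$

On $\mathcal A$, the blocks of a loud window satisfy $|\omega_j|\le1-\gamma$ and $|\omega_j+a_j|\le1-\gamma$. Therefore $\Lambda_\mu\ge\gamma R$ and

$$\Phi(g^{[\mu]})-s(g^{[\mu]})\ge\gamma\|g^{[\mu]}\|\ge\tfrac\gamma2\Phi(g^{[\mu]}).$$

Together with (13) and the choice of $R$, this proves (14) for loud windows.

Under $\mathbb P'=\mathbb P(\cdot\mid\mathcal A)$ the blocks remain independent. Their densities have an upper bound that depends on $\gamma$ but not on $\sigma^*$.

*Step 3: Quiet windows.* Let $\Lambda=\min\{1,\Lambda_\mu\}$, and let $\mathcal B_\mu$ be the event that some $g'\in\mathcal H_{W_\mu}$ has

$$s(g')>\frac{\gamma\Lambda}{6(1+K_1)}\Phi(g').$$

By (13), $\Phi(g^{[\mu]})\le(1+K_1)\Phi_{W_\mu}(g)/\Lambda$. So (14) holds unless $\mathcal B_\mu$ occurs.

Apply Lemma 2 to $W_\mu$. Let $\ell_i$ be the coordinate functionals, let $Z_i$ be the corresponding variables in Lemma 4, and put $\kappa_i=\kappa(S_i)$. Since $s(g')\le\sum_i\varepsilon_{S_i}|\ell_i(g')|$, the event $\mathcal B_\mu$ implies that $Z_i\Lambda<K\varepsilon_{S_i}$ for some $i$. Here and below, constants may depend on $\gamma$.

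Suppose that $2^{-t-1}<\Lambda\le2^{-t}$ with $t\ge1$. Then one of $I_\mu,I_{\mu+1}$ has a block with $|\omega_j|\ge1-2^{-t}$ at each of its $R$ times. There are at most $2b^R$ choices for such a set $U$ of $R$ blocks. For $t=0$, take $U=\emptyset$ and $\delta=1$. Lemma 4 now gives

$$\mathbb P'(Z_i\Lambda<\varepsilon)\le K\varepsilon^{\kappa_i}\sum_{t\ge0}2^{t\kappa_i-t(R-2\kappa_i)/4}\le K\varepsilon^{\kappa_i},$$

because $R>6\kappa_i$.

All short sets in a quiet window have $\varepsilon_S<1$, and up to translation there are finitely many possible windows. Hence $\mathbb P'(\mathcal B_\mu)\le K_2\sigma_\mu$, where $K_2\ge1$ does not depend on $\sigma^*$.

*Step 4: Avoiding all bad events.* We use the local lemma [16, Lemma 5.1.1]. Suppose that each event $\mathcal B_\mu$ is mutually independent of its non-neighbours, and that its probability is at most $x_\mu\prod_{\mu'\sim\mu}(1-x_{\mu'})$, with all $x_\mu\in[0,1)$. Then none of the events occurs with probability at least $\prod_\mu(1-x_\mu)$.

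Our event $\mathcal B_\mu$ depends only on the noise in $W_\mu$, so it has at most four neighbours. Take $\sigma^*=1/(16K_2)$ and $x_\mu=2K_2\sigma_\mu\le1/8$ for quiet windows. The hypothesis holds because $(7/8)^4>1/2$. Thus no $\mathcal B_\mu$ occurs with $\mathbb P'$-probability at least $\exp(-12K_2\Sigma_T)$. Multiplying by (15) completes the proof. ∎

### Proof of Theorem 2

By Theorem 1, $\Sigma=\infty$ implies $\tau<\infty$ almost surely, whereas $\Sigma<\infty$ and $\alpha<2$ imply $\mathbb P(\tau=\infty)>0$.

It remains to treat $\Sigma<\infty$ and $\alpha\ge2$. In this case $\varepsilon_{[t,t+n]}\to0$. By (4), there are $t_0$ and $L>0$, depending on the attack, such that every check supported in $[0,\infty)$ satisfies

$$s(g)\le\|g\|+L\sum_{t\le t_0}\|g(t)\|.$$

Choose such checks $g^\nu$ with $\|g^\nu\|=1$ and $\liminf_\nu s(g^\nu)\ge2$. Then $\liminf_\nu\sum_{t\le t_0}\|g^\nu(t)\|\ge1/L$. Since $\phi_j(g)\le(1+|\omega_j|)|g_j|$, almost surely

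$$\limsup_\nu\Phi(g^\nu)\le2-\frac1L\min_{t\le t_0}\delta_t<2.$$

Hence $\Phi(g^\nu)<s(g^\nu)$ for some $\nu$, and $\tau<\infty$. ∎

### Proof of Lemma 5

Write $\chi$ as a polynomial combination of the maximal minors of $P$. The same combination of the corresponding adjugates, padded with zero columns, is a polynomial matrix $L$ with $L(z)P(z)=\chi(z)I$.

Write one of the last $\rho^\circ$ rows of $L$ as $\sum_{k\ge0}\psi_k^\top z^k$. It annihilates the first two block columns of $P$, which is exactly (2). Its product with the last block column is $\chi(z)e_i^\top$. ∎

### Proof of Theorem 3

*Statement 1.* By Theorem 1, it suffices to prove the deterministic implication

$$\Sigma<\infty\ \Longrightarrow\ d^\circ\in\ell^{p^*}.\tag{16}$$

Suppose that $\Sigma<\infty$. By (4) and Lemma 5, the sequence (7) is bounded. Since the roots of $\chi$ lie in $|z|<1$, $d^\circ$ is bounded. Extend it by zero to negative times.

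Take bases of the spaces $\mathcal H_S$, for the short $S$ that start at time 0 and have $\kappa(S)\le p^*$. Let $F(z)=\sum_iF_iz^i$ have the corresponding rows $\hat f_g(z)^\top$. It has full column rank on the unit circle. So its left inverse

$$\big(F(1/z)^\top F(z)\big)^{-1}F(1/z)^\top$$

has absolutely summable Laurent coefficients there.

The entries of $\sum_iF_id^\circ_{k+i}$ are values of $s$ on translates of these checks. They vanish for $k\le-N$, and $\Sigma<\infty$ puts them in $\ell^{p^*}$. Since $d^\circ$ is bounded, convolution with the left inverse recovers it. This proves (16).

*Statement 2.* There are $z$ with $|z|=1$ and $\xi\in\mathbb C^{\rho^\circ}\setminus\{0\}$ such that $\hat f_g(z)^\top\xi=0$ whenever $g\in\mathcal H_S$, $S$ is short and $\kappa(S)\le p$. Set

$$d_k^\circ=\eta(k+1)^{-1/p}\operatorname{Re}(z^k\xi),$$

and let the attack on the other channels be zero. After replacing $\xi$ by $\mathrm i\xi$ if necessary, $\sum_k|d_k^\circ|^p=\infty$.

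Let a short set $S$ start at time $k$. If $\kappa(S)\le p$, we may subtract $(k+1)^{-1/p}$ from the decaying factor without changing $s$ on $\mathcal H_S$. This gives $\varepsilon_S=O(\eta(k+1)^{-1-1/p})$. If $\kappa(S)>p$, we use $\varepsilon_S=O(\eta(k+1)^{-1/p})$.

In both cases $\varepsilon_S^{\kappa(S)}$ is summable over $k$. Thus $\Sigma=O(\eta)$ and $\alpha=O(\eta)$ as $\eta\to0$. By Theorem 1, $\mathbb P(\tau=\infty)\to1$. ∎

### Proof of Corollary 1

Generically, any single sensor observes the state, which gives Assumption 2.

Let $t=l-\rho$, and let $c_1,\dots,c_t$ be the rows of $C$ outside $q$. Generically, for every set $\mathcal T\subseteq[0,N-1]$, the rows $c_iA^k$ with $i\le t$ and $k\in\mathcal T$ have rank $\min\{n,t|\mathcal T|\}$. One example suffices to show this. Take $A$ diagonal with distinct positive entries. Let the $c_i$ be the indicator vectors of a partition of the coordinates into $t$ groups whose sizes differ by at most one. The claim then follows from the nonsingularity of generalized Vandermonde matrices.

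A check supported in $[0,N-1]$ is determined by $h$. The constraints on $h$ are that it vanishes on the sensors in $q$ and that $\sum_kh_k^\top CA^k=0$.

Let $\nu=\lfloor n/t\rfloor$. Let $S$ be short, with $\mathcal H_S\ne0$, $M$ measurement blocks and $L$ process blocks. Then $\dim\mathcal H_S\le Mt-n$, so $M\ge\nu+1$. Truncate a nonzero check in $\mathcal H_S$ at the first time, counted from its start, at which $\pi_k=0$. The result is a nonzero check, so it occupies at least $\nu+1$ times. Its process block is nonzero at all but the last of them. Hence $L\ge\nu$, and

$$2\kappa(S)\ge1+L(n+1)+M(l+1)-(Mt-n)\ge(\nu+1)(n+\rho+2).$$

For $\nu'=\lceil n/t\rceil$, we have $\mathcal P_{\nu'}=\mathbb R^n$ in the proof of Lemma 1. So (4) holds with $\nu'$ in place of $n$. Each of its terms is supported in a set with $\nu'$ process blocks and $\nu'+1$ measurement blocks, whose check space has dimension $(\nu'+1)t-n$. The exponent of this set is $(\nu'+1)(n+\rho+2)/2$. Lemma 5 now gives the upper bound. ∎

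### Proof of Theorem 4

*Bounds on $\theta^*$.* Clearly $\mathcal V_0=\{0\}$, so $\theta^*\ge1$. Suppose that $\xi\ne0$ is orthogonal to $\mathcal V_\theta$. On the checks supported in $[1-\theta,\infty)$, the rule

$$(f_k(g))_{k>0}\longmapsto-\langle f_0(g),\xi\rangle$$

is a well-defined linear functional. Extend it to all finitely supported sequences, and let $(\bar d_k)_{k>0}$ be its coefficients. Set $\bar d_0=\xi$ and $\bar d_k=0$ for $k<0$. Then

$$\bar s(g):=\sum_k\langle f_k(g),\bar d_k\rangle=0\quad\text{for every check supported in }[1-\theta,\infty).\tag{17}$$

By Lemma 5, $\sum_i\chi_i\bar d_{k+i}=0$ for all $k\ge1-\theta$, so $\bar d$ decays exponentially. If $\theta\ge1+\deg\chi$, the choice $k=-\deg\chi$ gives $\xi=0$, a contradiction. Hence $\theta^*\le1+\deg\chi$.

*Statement 1.* For $\theta<\theta^*$, take $\xi$ and $\bar d$ as above. By (17), $\bar s(g)=\bar s(g^{\le-\theta})$ for every check $g$. Since $\bar d$ is bounded and vanishes at negative times, Lemma 1 gives

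$$|\bar s(g)|\le K_3\|g(-\theta)\|.$$

Define

$$d_k^\circ=\sum_{t\ge0}\zeta_t\,\bar d_{k-t-\theta},\qquad\zeta_t=\pm\delta_t/K_3,$$

and let the attack on the other channels be zero. Choose the signs recursively so that $|d^\circ_{t+\theta}|\ge|\xi|\delta_t/K_3$. This is possible because $\max_\pm|x\pm y|\ge|y|$.

The attack is bounded and has delay $\theta$. By translation invariance and (3), every check supported in $[0,\infty)$ satisfies

$$s(g)\le\sum_t\delta_t\|g(t)\|\le\Phi(g).$$

So $\tau=\infty$ for every noise realization. The $\delta_t$ are independent and bounded, with $\mathbb E\delta_t\ge c$. The strong law of large numbers gives the remaining claim.

*Statement 2.* Call a check *blind at $t$* if it is supported in $[t,\infty)$ and $f_k(g)=0$ for all $k\ge t+\theta$. For such a check, $s(g)$ is $\mathcal F_{t-1}$-measurable, and the noise on its support is independent of $\mathcal F_{t-1}$.

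Every check supported in $[0,\infty)$ is a finite sum of checks that are blind at nonnegative times. Indeed, if it is not blind at 0, let $k\ge\theta$ be the last time with $f_k(g)\ne0$. Since $\mathcal V_\theta=\mathbb R^{\rho^\circ}$, some check that is blind at $k+1-\theta$ has the same $f_k$. Subtract it and repeat.

Decompose the checks of Lemma 5 in this way. This gives a finite list of nonzero blind checks. Choose $N'$ so that each listed check that is blind at $t$ is supported in $[t,t+N'-1]$. Let $p$ be the largest value of $\sum_{j:g_j\ne0}(m_j+1)/2$ on the list.

Let $g$ be a forward translate of a listed check, blind at $t$. By (8),

$$\mathbb P\big(\Phi(g)<s(g)\text{ or }\Phi(-g)<s(-g)\ \big|\ \mathcal F_{t-1}\big)\ge c\min\{1,|s(g)|\}^p.$$

This event is $\mathcal F_{t+N'-1}$-measurable and implies $\tau_{N'}<\infty$.

By Lévy's extension of the Borel–Cantelli lemma [17, Theorem 12.15], adapted events occur infinitely often almost surely on the set where the sum of their one-step conditional probabilities diverges. Apply this to each listed check and each residue of $t$ modulo $N'$. Almost surely on $\{\tau_{N'}=\infty\}$, the values of $s$ on the translates of every listed check belong to $\ell^p$. Then the sequence (7) belongs to $\ell^p$. So does $d^\circ$, because the roots of $\chi$ lie in $|z|<1$.

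*Statement 3.* If $\theta\ge N$ and a short set $S$ starts at time $t$, then the restriction of $s$ to $\mathcal H_S$ is $\mathcal F_{t-1}$-measurable. So Lemma 3 applies conditionally on $\mathcal F_{t-1}$. The same Borel–Cantelli argument shows that $\Sigma<\infty$ almost surely on $\{\tau_N=\infty\}$. By (16), $d^\circ\in\ell^{p^*}$ on that event. Deterministic attacks have every delay, so Theorem 3 excludes any smaller exponent. ∎
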